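# Infinitely Many Spurious Attracting Cycles of the Deterministic Discrete-Time GALR PCA Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

With a small gain and positive coefficients, the generalized adaptive learning rate (GALR) PCA algorithm misses the principal eigenvector only if it starts orthogonal to it. We ask whether the loss of the principal component can ever be stable. For every gain $1<\xi<2$ and a generic covariance matrix, we prove that every plane spanned by two eigenvectors contains infinitely many cycles that are attracting in the whole space. In dimension at least three, every neighborhood of the principal eigenvector contains an open set of initial vectors whose principal component decays to zero. The threshold $\xi=1$ is sharp. Infinitely many such cycles also occur for $0<\xi<1$ when the normalizing matrix has two negative eigenvalues.

## Keywords

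GALR PCA Algorithm, DDT Method, Attracting Cycle, Newhouse Phenomenon

## 1. Introduction

Oja's rule [1] extracts the principal component without decomposing the covariance matrix $C$. Zufiria [2] and Yi et al. [3] studied it by the deterministic discrete time (DDT) method. Lv et al. [4] introduced the learning rate $\xi/(w^TCw)$. Zhu, Ye and Kuang [5] generalized it to $\xi/(w^TAw)$ with $A=aC+bI$, called the result the GALR algorithm, and analyzed its convergence for $0<\xi<0.8$. Jedra and Shah [6] obtained explicit global rates for $A=I$ and $\xi=1/2$.

The experiments in [5] show that the algorithm can end in the span of the minor eigenvectors, but only from a null set of initial vectors. We ask whether this can happen from an open set once the gain is larger, or once $a,b$ take other signs.

Linearization does not decide the question. The principal fixed point becomes unstable at $\xi=1$, but only in its length. Its angular multipliers $1-\xi(1-\lambda_l/\lambda_1)$ stay in $(-1,1)$ for all $0<\xi<2$. One might therefore expect the principal direction to survive.

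Lv and Yi [7] studied chaos in another DDT algorithm for PCA, and Leen [8] found parameter regimes of recurrent PCA networks with coexisting attractors. For gradient descent beyond its stability threshold, Hofmann [9] exhibited attracting two-cycles aligned with the data, and Moon [10] proved convergence to two-cycles in rank-one factorization. Failure on some open set of inputs is known for nonsymmetric Rayleigh quotient iteration [11] and for the Ehrlich–Aberth method [12]. In general dynamics, Gavrilov and Shilnikov [13] obtained attracting cycles from homoclinic tangencies. Newhouse [14] and Robinson [15] obtained infinitely many, generically in certain regions near a tangency.

We prove that for the GALR algorithm this phenomenon is generic in the entire space of covariance matrices, for each $1<\xi<2$ and in each eigenplane. In particular, almost everywhere convergence of the direction fails for an open dense set of matrices. We know of no earlier result of this kind for a PCA algorithm.

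The passage from a tangency to an attracting cycle follows [13], and the Baire argument follows [14]. The new steps are the construction of tangencies in every parameter interval and the control of the remaining eigendirections.

## 2. The GALR Algorithm, the Planar Map and the Boole Map

### 2.1. The GALR Algorithm

Let $\mathcal P$ be the set of positive definite $n\times n$ matrices $C$, $n\ge2$, with distinct eigenvalues $\lambda_1>\dots>\lambda_n$. Let $v_1,\dots,v_n$ be corresponding unit eigenvectors. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal P$.

The DDT system of [5] is $w(k+1)=F(w(k))$, where

$$F(w)=w+\frac{\xi}{w^TAw}\big(Cw-(w^TAw)w\big),\qquad A=aC+bI. \tag{1}$$

Writing $w=\sum z_lv_l$ and $s=w^TAw=\sum(a\lambda_l+b)z_l^2$, we have

$$z_l(k+1)=\Big(1-\xi+\frac{\xi\lambda_l}{s(k)}\Big)z_l(k). \tag{2}$$

A *sink* is a periodic orbit whose multipliers all have modulus less than one. It has an open basin and persists under small changes of the parameters.

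For comparison, we record what the argument of [5, Lemma 3] gives for small gains.

**Lemma 1.** If $A$ is positive definite, $0<\xi\le1$ and $z_1(0)\ne0$, then $z_l(k)/z_1(k)\to0$ for all $l\ge2$.

*Proof.* The case $\xi=1$ is the power method. For $\xi<1$, (2) gives

$$(1-\xi)\sqrt{s(k)}+\frac{\xi\lambda_n}{\sqrt{s(k)}}\le\sqrt{s(k+1)}\le(1-\xi)\sqrt{s(k)}+\frac{\xi\lambda_1}{\sqrt{s(k)}}.$$

The first inequality bounds $s(k)$ away from zero, and the second then bounds it above. Each step multiplies $z_l/z_1$ by $\frac{(1-\xi)s+\xi\lambda_l}{(1-\xi)s+\xi\lambda_1}$, which is positive and uniformly less than one. □

### 2.2. The Planar Map

From now on $\beta=|1-\xi|\in(0,1)$. Call a pair $i<j$ *admissible* if

$$(\xi-1)(a\lambda_i+b)>0\quad\text{and}\quad(\xi-1)(a\lambda_j+b)>0.$$

If $1<\xi<2$ and $A$ is positive definite, every pair is admissible. For an admissible pair put

$$x=z_j\sqrt{\frac{(\xi-1)(a\lambda_j+b)}{\xi\lambda_j}},\qquad y=z_i\sqrt{\frac{(\xi-1)(a\lambda_i+b)}{\xi\lambda_j}},\qquad\lambda=\frac{\lambda_i}{\lambda_j}>1.$$

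On $\operatorname{span}\{v_i,v_j\}$ the map $F$ becomes $\operatorname{sgn}(1-\xi)\,G$, where

$$G(x,y)=G_\lambda(x,y)=\beta\Big(\big(1-\tfrac1\mu\big)x,\ \big(1-\tfrac\lambda\mu\big)y\Big),\qquad\mu=x^2+y^2=\frac{(\xi-1)s}{\xi\lambda_j}. \tag{3}$$

The map $G$ commutes with the sign changes of $x$ and $y$. Both axes are invariant, and

$$DG(x,0)=\beta\operatorname{diag}\Big(1+\frac1{x^2},\,1-\frac\lambda{x^2}\Big),\qquad DG(0,y)=\beta\operatorname{diag}\Big(1-\frac1{y^2},\,1+\frac\lambda{y^2}\Big). \tag{4}$$

### 2.3. The Boole Map

Let $T(x)=\beta(x-1/x)$. Then $G(x,0)=(T(x),0)$ and $G(0,\sqrt\lambda\,\zeta)=(0,\sqrt\lambda\,T(\zeta))$. The map $T$ is the generalized Boole transformation, which is known to be mixing [16]. We need only the following property.

**Lemma 2.** Let $E_0,\dots,E_r$ be nonempty open intervals. Some point of $E_0$ has a $T$-orbit that visits $E_1,\dots,E_r$ in turn and afterwards reaches $0$.

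*Proof.* The map $T$ is a covering of the circle $\mathbb R\cup\{\infty\}$. In the metric $|dx|/(\beta+(1-\beta)x^2)$ its derivative is

$$\frac{x^2+1}{\beta x^2+1-\beta}\ge\frac1{\max(\beta,1-\beta)}>1.$$

So every interval has an iterate covering the circle. Pull $0$ back successively into $E_r,\dots,E_0$. □

## 3. Attracting Cycles of the GALR PCA Algorithm

We first construct a saddle of $G$ with small Jacobian near the $x$-axis. We then steer its unstable curve along the $y$-axis, through prescribed values of $\mu$, to the origin. The singularity at the origin magnifies this curve and makes it tangent to the stable curve. The prescribed values of $\mu$ will cancel the other $n-2$ components.

### 3.1. Passage near the Origin

Put $\Pi_{M,\lambda}(u)=G_\lambda^M(\beta^Mu)$. We write $|u|^2=u_1^2+u_2^2$, also for complex $u$.

**Lemma 3.** For every $\lambda_*>1$ there is a point $u_*=(x_*,0)$, $x_*>0$, such that $\Pi_{M,\lambda}(u)$ converges as $M\to\infty$, uniformly on a complex neighborhood of $(u_*,\lambda_*)$. The limit $\Pi_\lambda(u)$ has the following properties.

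1) $\Pi_{\lambda_*}(u_*)=(-\sqrt{\lambda_*},0)$, and $D\Pi_{\lambda_*}(u_*)$ is diagonal and invertible.

2) For $\lambda_*$ outside a closed discrete subset of $(1,\infty)$, the function $|G\circ\Pi_{\lambda_*}|^2$ of $(u_1,u_2^2)$ has nonzero derivative with respect to $u_2^2$ at $u_*$.

*Proof.* Let $\iota(u)=u/|u|^2$ and $\Lambda=\operatorname{diag}(1,\lambda)$. The map

$$\hat G(u)=\iota G\iota(u)=\frac{u-|u|^2\Lambda u}{\beta\,(1-2u^T\Lambda u+|u|^2|\Lambda u|^2)}$$

is analytic at $0$, and its local inverse is $\beta u+O(\|u\|^3)$. As in Koenigs' linearization, the maps $\beta^{-M}\hat G^{-M}$ have summable successive differences on a small complex ball. Hence their inverses $\hat G^M(\beta^Mu)$ converge to a map $P_\lambda(u)=u+O(\|u\|^3)$. Near any $(x,0)$ with $x\neq0$, we also have

$$\beta^{1-M}\,\iota G(\beta^Mu)\to-|u|^2\Lambda u/|\Lambda u|^2 .$$

Composing this limit with $\iota P_\lambda$ shows that $\Pi_\lambda$ exists and is a local diffeomorphism near $(x,0)$ for small $x>0$.

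Write $\Pi_\lambda(x,0)=(\varphi(x),0)$. The function $\varphi$ does not depend on $\lambda$, it satisfies $\varphi(x)=T(\varphi(\beta x))$, and $\varphi(x)\sim-1/x$ as $x\to0$. On $(-\infty,-1)$ the map $T$ increases onto $(-\infty,0)$ and satisfies $|T(x)|<\beta|x|$. Thus $\varphi$ extends to an analytic diffeomorphism from an interval $(0,x_1)$ onto $(-\infty,-1)$.

Take $x_*=\varphi^{-1}(-\sqrt{\lambda_*})$. The identity $\Pi_{M,\lambda}(u)=G^l(\Pi_{M-l,\lambda}(\beta^lu))$, with $l$ large and fixed, gives convergence near $u_*$. The intermediate points have $\mu>\lambda_*$, so (4) gives 1).

For 2), follow the orbit of $\beta^M(x_*,x_*\sqrt\varepsilon)$ with $\lambda=\lambda_*$, and put $\rho_j=y_j^2/x_j^2$. By (3),

$$\rho_{j+1}=\Big(\frac{\mu_j-\lambda}{\mu_j-1}\Big)^2\rho_j,\qquad\mu_{j+1}=\beta^2\,\frac{(\mu_j-1)^2}{\mu_j}\cdot\frac{1+\rho_{j+1}}{1+\rho_j}.$$

Let $D_j$ and $\dot\rho_j$ be the derivatives of $\log\mu_j$ and $\rho_j$ at $\varepsilon=0$. Then $D_0=\dot\rho_0=1$ and

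$$D_{j+1}=\frac{\mu_j+1}{\mu_j-1}D_j+\dot\rho_{j+1}-\dot\rho_j. \tag{5}$$

As $M\to\infty$, we have $\mu_0\to0$, so $D_1\to\lambda^2-2$. For large $M$ and $1\le j\le M$, we have $\mu_j\ge\mu_M>(\lambda+1)/2$, so $\dot\rho_{j+1}\le\dot\rho_j$. If $\lambda<\sqrt2$, then (5) gives $\lim D_{M+1}\le\lambda^2-2<0$. This limit is an analytic function of $\lambda_*\in(1,\infty)$, so its zeros are isolated. □

### 3.2. The Return Map

Fix a nonempty open interval $J\subset(1,\infty)$. By Lemma 2 we can choose $\lambda_*\in J$, outside the exceptional set of Lemma 3, with $T^{N_0}(\sqrt{\lambda_*})=0$ for some $N_0$.

Near $(\pm\sqrt{\lambda_*},0)$ we use the coordinates $\mu$ and $Y=y^2$. They identify points that differ by signs. When applying $G$, we take the representative with $x>0$ and $y\ge0$.

The first step gives $x_1=\beta\sqrt{\mu-Y}\,(1-1/\mu)$ and $y_1=\beta y(\mu-\lambda)/\mu$. At $(\mu,Y,\lambda)=(\lambda_*,0,\lambda_*)$ we therefore have

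$$d\log x_1=\frac{d\mu-\alpha\,dY}{2\alpha\lambda_*},\qquad d(y_1^2)=0,\qquad\text{where }\alpha=\frac{\lambda_*-1}{\lambda_*+1}. \tag{6}$$

The orbit of $\sqrt{\lambda_*}$ reaches $0$, so it never returns to $\pm\sqrt{\lambda_*}$. By (4) and (6),

$$G^{N_0}=\big(f_1,\ y(\mu-\lambda)f_2\big),$$

where $f_1,f_2$ are analytic in $(\mu,Y,\lambda)$. At the base point they satisfy $f_1=0$, $df_1=K(d\mu-\alpha\,dY)$ and $f_2=B$, with $K>0$ and $B\ne0$.

Let $d_2$ be the second diagonal entry of $D\Pi_{\lambda_*}(u_*)$. Put $\ell=1/|Bd_2|$ and $\delta=\beta^M$. Introduce coordinates $(X,t)$ and a parameter $c$ by

$$\mu=\lambda+\delta\ell X,\qquad Y=\delta\ell t/\alpha,\qquad\lambda=\lambda_*+\delta(x_*/K+\ell c). \tag{7}$$

Then

$$\delta^{-1}G^{N_0}=\Big(x_*+K\ell(X+c-t)+O(\delta),\ \ y\ell X\big(B+O(\delta)\big)\Big). \tag{8}$$

The error terms are analytic in $(X,t,c)$ and are $O(\delta)$ on bounded complex sets. Set

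$$L=2+\frac{x_*}{K\ell},\qquad \mathcal I=[1.49,1.51],\qquad\Omega=[-L,L]\times[0,1]\times\mathcal I.$$

Let $R$ be the map $G^{M+N_0}$ in the coordinates $(X,t)$. For large $M$, every $c\in\mathcal I$ gives $\lambda\in J$.

**Lemma 4.** For large $M$ there are analytic functions $U$ and $V=t\,\Theta$ of $(\bar X,t,c)\in\Omega$ such that

$$R\big(U(\bar X,t,c),\,t\big)=\big(\bar X,\,V(\bar X,t,c)\big).$$

As $M\to\infty$, $U\to t-c$ and $\Theta\to(c-t)^2$ in $C^2(\Omega)$.

*Proof.* Let $u$ be the vector (8). The image point is $\Pi_{M,\lambda}(u)$, so its first coordinate is $\bar X$ exactly when

$$|\Pi_{M,\lambda}(u)|^2-\lambda=\delta\ell\bar X.$$

Here $u_2$ enters only through $u_2^2=O(\delta)$. The equation therefore converges, with all derivatives, to $\varphi(x_*+K\ell(X+c-t))^2=\lambda_*$. This has the simple root $X=t-c$, and the implicit function theorem gives $U$.

By symmetry, the second component of $\Pi_{M,\lambda}(u)$ is divisible by $u_2$. At $X=U$ the quotient tends to $d_2$. Hence $V/t\to(\ell Bd_2)^2(t-c)^2=(c-t)^2$. □

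**Lemma 5.** For large $M$ there are smooth functions $S_k,W_k$ on $\Omega$, $k\ge0$, such that

$$R^k\big(S_k(X,t,c),\,t\big)=\big(X,\,W_k(X,t,c)\big), \tag{9}$$

and the following statements hold.

1) As $k\to\infty$, $S_k\to S(t,c)$ in $C^1(\Omega)$, and $W_k\to W(X,c)$ in $C^1$ on compact subsets of $\Omega\cap\{t>0\}$.

2) As $M\to\infty$, $S\to t-c$ and $W\to c-1$ in $C^1$.

3) There is a nonempty open interval $\mathcal I'\subset\mathcal I$, depending on $M$, such that $\det DR^k(S_k,t)\to0$ uniformly on compact subsets of $\Omega\cap\{t>0,\ c\in\mathcal I'\}$.

*Proof.* Start with $S_0=X$ and $W_0=t$. Suppose that $S_k$, its first derivatives and its second derivatives are bounded in modulus by $L$, $2$ and $1$ respectively. The equation

$$\tau=V(S_k(X,\tau,c),t,c)$$

has a unique solution $\tau_k(X,t,c)\in[0,1]$, since $0\le V\le1$ and $\partial_{\bar X}V$ is small. Define

$$S_{k+1}=U(S_k(X,\tau_k,c),t,c),\qquad W_{k+1}=W_k(X,\tau_k,c).$$

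Then (9) follows by induction. Lemma 4 and implicit differentiation give

$$\tau_k\to t(c-t)^2,\qquad S_{k+1}\to t-c\qquad\text{in }C^2\text{ as }M\to\infty, \tag{10}$$

uniformly in $k$. So the three bounds are preserved for large $M$.

Since $\partial_{\bar X}U$ and $\partial_{\bar X}V$ are small, the operation $S_k\mapsto S_{k+1}$ is a contraction in the supremum norm. It is the same operation for every value of $X$. Thus $S_k$ converges to a function $S(t,c)$, and $\tau_k$ to a function $\tau_\infty(t,c)$. The $C^2$ bounds give convergence in $C^1$, and (10) gives the claim for $S$ in 2).

For large $M$, Lemma 4 and (10) show that each $\tau_k$, as a function of $t$:

- maps $[0,1]$ into $[0,0.6]$ and satisfies $\tau_k\ge t/5$;
- satisfies $\tau_k\ge1.1\,t$ on $[0,0.4]$;
- maps $[0.4,0.6]$ into itself, with $|\partial_t\tau_k|\le1/2$ there.

Now $W_k=\tau_0\circ\dots\circ\tau_{k-1}$. For $t$ bounded away from $0$, all but a bounded number of these maps act as contractions of $[0.4,0.6]$. Hence $W_k$ converges to a limit independent of $t$. The chain rule bounds its first two derivatives by geometric series, so the convergence is in $C^1$. At $t=1/2$ these bounds are independent of $M$. The map $t(c-t)^2$ fixes $c-1$, so $W\to c-1$ uniformly, and therefore in $C^1$.

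Let $t_c$ be the fixed point of $\tau_\infty(\cdot,c)$ in $[0.4,0.6]$. The graph $X=S(t,c)$ is invariant under $R$, which acts on it by $\tau_\infty$. Thus $q_c=(S(t_c,c),t_c)$ is fixed by $R$, and $DR(q_c)$ has the eigenvalue

$$\partial_t\tau_\infty(t_c,c)=3-2c+o(1)\qquad(M\to\infty).$$

This eigenvalue is continuous in $c$ and changes sign on $\mathcal I$. Near one of its zeros there is an interval $\mathcal I'$ on which $|\det DR(q_c)|<1/2$.

In the orbit segment (9), the point with $j$ steps remaining is close to $q_c$ whenever $j$ and $k-j$ are both large. So all but a bounded number of the factors of $\det DR^k$ have modulus less than $3/4$. The other factors are bounded, which proves 3). □

### 3.3. Construction of a Tangency

For $u$ near $u_*$, let $(X,t)$ be the coordinates (7) of $\Pi_\lambda(u)$. Where $0\le t\le1$, put

$$H_c(u)=X-S(t,c).$$

**Lemma 6.** For each large $M$ there is $m_0>0$ with the following property. If $c\in\mathcal I$ and $0<|m|<m_0$, then $\{H_c=0\}$ contains a compact arc on which $0<t<1$, $\nabla H_c\ne0$, and $m\,\partial_1H_c+\partial_2H_c$ takes both signs.

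*Proof.* By Lemma 3, $\Pi_\lambda$ induces an analytic local diffeomorphism $(u_1,u_2^2)\mapsto(\mu,Y)$, which takes $\{u_2^2=0\}$ to $\{Y=0\}$.

As $M\to\infty$, the graph of $S$ shrinks to the point $(\mu,Y)=(\lambda_*,0)$, and its slope $d\mu/dY=\alpha\,\partial_tS$ tends uniformly to $\alpha$. By (6), this is the slope of the level curve of $|G|^2$ at that point. In the coordinates $(u_1,u_2^2)$ that level curve has a finite slope $\kappa=du_1/d(u_2^2)$. By part 2) of Lemma 3, $\kappa\ne0$.

Hence, for large $M$, the set $\{H_c=0,\ t<1\}$ contains a curve

$$u_1=\psi_c(u_2^2),\quad|u_2|\le\varepsilon_0,\qquad\text{with }\tfrac12\le\psi_c'/\kappa\le2.$$

Here $\varepsilon_0>0$ depends on $M$ but not on $c$. The slope $du_1/du_2=2u_2\psi_c'$ vanishes at $u_2=0$. At the two ends it has opposite signs and modulus at least $m_0:=|\kappa|\varepsilon_0$. So $m-du_1/du_2$ takes both signs on a compact subarc avoiding $u_2=0$.

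On this subarc $t>0$ and $u\mapsto(X,t)$ is a local diffeomorphism, so $\nabla H_c\ne0$. Since the subarc is a graph over $u_2$, we have $\partial_1H_c\neq0$. Finally,

$$m\,\partial_1H_c+\partial_2H_c=(m-du_1/du_2)\,\partial_1H_c.\qquad\square$$

**Lemma 7.** Let $M$ be large, let $m_0>0$, and let $E_1,\dots,E_r\subset(0,\infty)$ be nonempty open intervals. There are $N$, $X_1\in(-L,L)$ and $c_1\in\mathcal I'$ such that the map

$$\gamma(X,c)=G_\lambda^N\big(X,W(X,c)\big),$$

with values in the $(x,y)$-plane, has the following properties.

1) $\gamma(X_1,c_1)=0$, and $\gamma$ is a local $C^1$ diffeomorphism at $(X_1,c_1)$.

2) $\partial_X\gamma(X_1,c_1)$ is parallel to $(m,1)$ with $0<|m|<m_0$.

3) During these $N$ steps, $\mu$ takes a value in each $E_l$.

*Proof.* Put $X_0=-1-x_*/(K\ell)\in(-L,-1)$. By (8) and Lemma 5, $G^{N_0}(X,W(X,c))=(\delta g_1,\delta^{3/2}g_2)$, where

$$g_1\to K\ell(X-X_0),\qquad g_2\to B\ell\sqrt{\ell/\alpha}\;X\sqrt{c-1}\qquad\text{in }C^1.$$

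Thus $g_1$ vanishes on a graph $X=X(c)$ that is $C^1$-close to the constant $X_0$. On this graph $\partial_Xg_1$ and $\partial_Xg_2$ are nonzero. So the image curve crosses the $y$-axis with a slope $dx/dy$ that is nonzero and bounded for $c\in\mathcal I$.

Write the crossing point as $(0,\sqrt\lambda\,\zeta_0(c))$, and put $\zeta_j=T^j(\zeta_0)$. As $M\to\infty$, $d\log|\zeta_0|/dc\to1/(2c-2)$. Also $|\zeta T'(\zeta)/T(\zeta)|=(\zeta^2+1)/|\zeta^2-1|\ge1$. For large $M$ we obtain

$$\big|d\log|\zeta_j|/dc\big|\ge\tfrac12$$

as long as $\zeta_0,\dots,\zeta_j$ are nonzero. In contrast, $d\log\lambda/dc=O(\delta)$. Hence, wherever these iterates are nonzero, the equation $\lambda\zeta_j^2=1$ has only isolated solutions $c$.

By (4), step $j$ along the $y$-axis multiplies the slope $dx/dy$ by

$$\frac{\lambda\zeta_j^2-1}{\lambda\zeta_j^2+\lambda}. \tag{11}$$

This factor always has modulus less than $1$. Its modulus is at most $1/\lambda$ when $\lambda\zeta_j^2<1$.

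Shrink $\mathcal I'$ so that, for each $l$, some open interval of values $\zeta$ satisfies $\lambda\zeta^2\in E_l$ for all $c\in\mathcal I'$. Apply Lemma 2 to the interval $\zeta_0(\mathcal I')$. We get $c_2\in\mathcal I'$ whose orbit visits all these intervals, visits $\{\lambda\zeta^2<1\}$ often enough to make $|dx/dy|<m_0$, and then reaches $\zeta_p=0$. The visits and the slope bound persist near $c_2$.

It remains to make every factor (11) nonzero. Let $1=e_0<e_1<\cdots$ satisfy $T(e_{h+1})=e_h$, so that $e_h\to\infty$. Since $T'>0$, the zero of $\zeta_p$ at $c_2$ is simple. For large $h$ there is therefore $c_1\ne c_2$, arbitrarily close to $c_2$, with $\zeta_{p+1}(c_1)=e_h$.

At $c_1$ the factors with $j<p$ are nonzero, because the solutions of $\lambda\zeta_j^2=1$ are isolated. The factor with $j=p$ is nonzero because $\zeta_p$ is small. The later ones are nonzero because $\zeta_j\ge1$ until the orbit reaches $\zeta_{p+h+2}=0$.

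Take $N=N_0+p+h+2$ and $X_1=X(c_1)$. Then 2) and 3) hold. The derivative of $\gamma(X(c),c)=(0,\sqrt\lambda\,\zeta_{p+h+2}(c))$ at $c_1$ is vertical and nonzero. Since $m\neq0$, it is independent of $(m,1)$, which proves 1). □

### 3.4. Attracting Cycles

**Theorem 1.** Let $0<\beta<1$. Let $J\subset(1,\infty)$ and $E_1,\dots,E_r\subset(0,\infty)$ be nonempty open intervals. For some $\lambda\in J$, the map $G_\lambda$ has a sink that avoids both axes and on which $\mu$ takes a value in each $E_l$.

*Proof.* Fix a large $M$. Take $m_0$ from Lemma 6, and then $N,X_1,c_1,m$ from Lemma 7. Let $\Gamma$ be the arc of Lemma 6 for $c_1$ and $m$.

For another large integer $M'$, let $(X^+,t^+)$ be the coordinates (7) of $G_\lambda^{N+M'}(X,t)$. Define

$$\Phi_\infty(X,t,c)=\big(X^+-S(t^+,c),\ t-W(X,c)\big).$$

On the surface $t=W(X,c)$, use the coordinates $u=\beta^{-M'}\gamma(X,c)$, with $u$ near $\Gamma$. The image point is then $\Pi_{M',\lambda}(u)$. As $M'\to\infty$, the function $c(u)$ tends to the constant $c_1$ in $C^1$. By Lemma 3, the first component of $\Phi_\infty$ tends to $H_{c_1}(u)$ in $C^1$. The direction of $\partial_X$ along the surface tends to that of $(m,1)$.

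The derivative of the first component along $\partial_X$ on this surface equals $\det\partial_{(X,t)}\Phi_\infty$. Lemma 6 therefore gives, for large $M'$, a compact arc of zeros of $\Phi_\infty$ on which:

- $D\Phi_\infty$ has rank two, and $\det\partial_{(X,t)}\Phi_\infty$ takes both signs;
- $|X|<L$, $t>0$, $0<t^+<1$ and $c\in\mathcal I'$;
- $\mu$ visits every $E_l$ during the first $N$ steps.

Fix such an $M'$. By Lemma 5, the maps

$$\Phi_k(X,t,c)=\big(X^+-S_k(X,t^+,c),\ t-W_k(X,t^+,c)\big)$$

converge to $\Phi_\infty$ in $C^1$ near this arc. By the implicit function theorem, for large $k$ the map $\Phi_k$ has a nearby arc of zeros $\Gamma_k$ with the same three properties.

By (9), each point of $\Gamma_k$ is a fixed point of $Q=R^k\circ G^{N+M'}$ at its own parameter $c$. By part 3) of Lemma 5, we may assume $|\det DQ|<1/4$ on $\Gamma_k$.

Differentiating (9) in $X$ shows that $\partial_XS_k\ne0$. So near a fixed point, $(\bar X,\bar t)=Q(X,t)$ satisfies $X^+=S_k(\bar X,t^+,c)$ and $\bar t=W_k(\bar X,t^+,c)$. Substituting these relations in $\Phi_k$ and differentiating at the fixed point gives

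$$\partial_{(X,t)}\Phi_k=\begin{pmatrix}-\partial_XS_k&0\\-\partial_XW_k&1\end{pmatrix}(I-DQ).$$

Hence $\det(I-DQ)$ takes both signs on $\Gamma_k$, and at some point it lies in $(0,1)$. There the characteristic polynomial $\chi$ of $DQ$ satisfies

$$\chi(1)>0,\qquad\chi(-1)=2+2\det DQ-\chi(1)>0,\qquad|\chi(0)|<1.$$

Both roots of $\chi$ therefore lie in the open unit disk.

In the $(x,y)$-plane, $Q$ is $\Sigma G^\nu$ for some integer $\nu$ and some sign change $\Sigma$. Since $(\Sigma G^\nu)^2=G^{2\nu}$, this point belongs to a sink of $G$. It lies off the axes, and the axes are invariant, so the whole cycle avoids them. □

**Theorem 2.** Fix real $a,b$ and $\xi\in(0,1)\cup(1,2)$. For generic $C\in\mathcal P$ and every admissible pair $i<j$, the plane $\operatorname{span}\{v_i,v_j\}$ contains infinitely many sinks of the system (1) in $\mathbb R^n$. No point of these sinks is an eigenvector of $C$. For an open dense set of $C$, every admissible plane contains at least one such sink.

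*Proof.* Let $\mathcal P_{ij}$ be the open set of matrices for which $i<j$ is admissible. Let $\mathcal O_{ij,r}\subset\mathcal P_{ij}$ consist of those having a sink in this plane, off its two axes, on which $\max|s|>r$. This set is open. Indeed, (2) depends smoothly on the eigenvalues, so the planar sink persists and all $n$ multipliers vary continuously.

To prove density, take $C\in\mathcal P_{ij}$ and keep $\lambda_j$ and the eigenvectors fixed. Let $J$ be a small interval around $\lambda_i/\lambda_j$. For each $l\ne i,j$, let $E_l$ be a small interval around $\lambda_l/\lambda_j$. Add one more interval, so far out that a visit of $\mu$ forces $|s|>r$.

Theorem 1 gives $\lambda\in J$ and a planar sink on which $\mu$ takes values $\mu^{(l)}\in E_l$. Replace

$$\lambda_i\ \text{ by }\ \lambda\lambda_j,\qquad\lambda_l\ \text{ by }\ \mu^{(l)}\lambda_j\quad(l\ne i,j).$$

This is a small change of $C$, and the planar map (3) does not depend on the $\lambda_l$ with $l\ne i,j$.

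On the plane, $DF$ is block diagonal, because $s$ is quadratic in the other coordinates. Its entry in the direction $v_l$ is

$$1-\xi+\frac{\xi\lambda_l}{s}=(1-\xi)\Big(1-\frac{\mu^{(l)}}{\mu}\Big),$$

which vanishes at a point of the cycle. So all $n-2$ transverse multipliers are zero, and the cycle is a sink in $\mathbb R^n$.

Thus each set $\mathcal O_{ij,r}\cup(\mathcal P\setminus\overline{\mathcal P_{ij}})$ is open and dense in $\mathcal P$. Intersecting over $i<j$ with $r=1$ proves the last assertion. Intersecting also over $r\in\mathbb N$ gives sinks with unbounded $\max|s|$ in every admissible plane, hence infinitely many. □

**Theorem 3.** Fix $1<\xi<2$ and $a,b\ge0$ with $a+b>0$. For generic $C$, the basin of every sink meets every neighborhood of every eigenvector. In particular, if $n\ge3$, every neighborhood of every principal eigenvector contains a nonempty open set of initial vectors for which $z_1(k)/\|w(k)\|\to0$ exponentially.

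*Proof.* In the coordinates $u_l=z_l\sqrt{(\xi-1)(a\lambda_l+b)/\xi}$, the system is $u_l\mapsto-\beta(1-\lambda_l/|u|^2)u_l$. Let $p$ be a point with no zero coordinate. Each positive root $\omega$ of

$$\sum_l\frac{p_l^2\,\omega}{(\omega-\lambda_l)^2}=\beta^2$$

gives a preimage $u_l=-p_l\omega/(\beta(\omega-\lambda_l))$ of $p$. This preimage has $|u|^2=\omega$ and no zero coordinate.

By the intermediate value theorem there is a root in $(\lambda_1,\infty)$, and its preimage satisfies $|u|\ge|p|/\beta$. There is also a root in $(0,\lambda_n)$, and its preimage satisfies $|u|\le\beta\lambda_1/|p|$. A basin is open, so it contains such a point $p$. Taking many preimages of the first kind and then one of the second, we see that every basin accumulates at the origin.

For generic $C$, no ratio $\sqrt{\lambda_l/\lambda_{l'}}$ with $l\ne l'$ belongs to the countable set of iterated $T$-preimages of $0$. By Lemma 2, the points that some iterate $F^N$ sends to the origin are dense on each eigenvector axis. At such a point $DF^N$ is diagonal, and it is invertible by the condition on the ratios. So $F^N$ maps each neighborhood of the point onto a neighborhood of the origin, which meets every basin.

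For the last assertion, use a sink in $\operatorname{span}\{v_2,v_3\}$ from Theorem 2. □

## 4. Examples

### 4.1. Selection of the Gain

The choice $a=1$, $b=0$ is the algorithm of [4], and $a=0$, $b=1$ is that of [6]. In both cases Lemma 1 gives the principal direction from almost every initial vector when $0<\xi\le1$. By Theorem 2, this fails for an open dense set of matrices at each $1<\xi<2$. By Theorem 3, for generic $C$ no initial accuracy guarantees success.

We can also fix the matrix first. Intersect the generic sets of Theorem 2 over all rational $\xi\in(1,2)$. Since sinks persist, for generic $C$ the algorithm has spurious sinks for an open dense set of gains in $(1,2)$.

### 4.2. Selection of the Coefficients

Take $\xi=1/2$, $a=1$, $b=-3$, and $C$ near $\operatorname{diag}(4,2,1)$. The limit $\sqrt{\lambda_1/(a\lambda_1+b)}\,v_1$ predicted in [5] exists. It is attracting, with multipliers $0$ and $(1+\lambda_l/\lambda_1)/2$ for $l=2,3$.

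However, the pair $(2,3)$ is admissible. For generic such $C$, this fixed point coexists with infinitely many sinks orthogonal to $v_1$. The positivity of $w^TAw$ used in the proofs of [5] therefore cannot be dropped, even after removing a null set of initial vectors.

## 5. Conclusion

The GALR algorithm can lose the principal component in a stable way. For every $1<\xi<2$, positive coefficients and a generic covariance matrix, each eigenplane contains infinitely many spurious attracting cycles. Their basins come arbitrarily close to the correct answer. Coefficients that give $A$ two negative eigenvalues produce such cycles at gains below one as well.

Genericity here is topological. The proof gives no lower bound on the size of the basins, and it does not show that the matrices with infinitely many sinks have positive Lebesgue measure. We have not treated the endpoint $\xi=2$ or cycles that mix three or more eigenvectors.
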